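# A Short Convergence Proof for Stabilized SQP Methods in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the local convergence theorem of Uihlein and Wollner for stabilized sequential quadratic programming in Hilbert spaces, which requires no constraint qualification. Testing the optimality system of the subproblem with the primal error yields one inequality for each Lagrange multiplier. The convergence estimate follows by using it for two multipliers, namely those closest to the old and to the new dual iterate. The argument also gives a sharper estimate under weaker assumptions.

## 1. Introduction

Optimization problems in function spaces, such as those arising in the control of partial differential equations, often have degenerate constraints. We consider problems of the form

$$
\min\ f(x)\quad\text{s.t.}\quad G(x)\in K, \tag{P}
$$

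with real Hilbert spaces $X$ and $Y$, smooth maps $f\colon X\to\mathbb R$ and $G\colon X\to Y$, and a finitely generated cone $K\subseteq Y$. Without a constraint qualification, the set of multipliers may be unbounded, and the subproblems of sequential quadratic programming (SQP) may be infeasible arbitrarily close to a solution.

The stabilized SQP method of Wright [1] addresses this by adding a proximal term with weight $\rho_k$ in the dual variable. In finite dimensions, Hager [2] proved quadratic convergence without any constraint qualification. Fernández and Solodov [3] weakened his second-order condition, using the framework of Fischer [4]. For further developments, see [5–7]. The analyses in [3, 5–7] are finite-dimensional and take $\rho_k$ comparable to the total error. Yamakawa [8] obtained quadratic convergence in Banach spaces under the strict Robinson condition, which makes the multiplier unique.

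Uihlein and Wollner [9, Theorem 4.1] allow infinite dimension, nonunique multipliers and a whole interval of parameters $\rho_k$ at the same time. Their proof, which follows [2], is the only one we know for this statement. It combines a fixed point theorem for parametrized inclusions, the Fredholm property of a saddle point operator, and Lipschitz stability of the subproblems in a $\rho_k$-dependent norm [9, Lemmas 3.1, 3.2 and 3.4]. Minimality of the iterates is shown separately.

In this contribution, we prove the theorem without these tools. Existence, uniqueness and minimality of the next iterate all come from one strongly convex quadratic problem. Both the length of the dual step and the new error are then bounded by the elementary inequality (7). Apart from textbook Hilbert space theory, we use only Hoffman's bound for finitely many linear inequalities [10], an extension of which is also needed in [9].

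Several ingredients are not new. Lemma 3.1 consists of a Finsler–Debreu lemma [11] and a Hoffman bound for the multipliers. Both have counterparts in [2, 9] and are proved here. Lemma 3.2 reads the subproblem as an augmented Lagrangian step, as in [2, 6], with a slack variable as in [12]. Bounding the step first and then applying an error bound is the pattern of [3, 4, 13], see also [7, Proposition 2.1], and testing an optimality system with the error is a standard device. Our contribution is to carry out both stages with a single inequality, formed with the derivatives at the current iterate, for the full range of $\rho_k$.

### Structure of the paper

Section 2 fixes the setting. Section 3 introduces the subproblem and contains three lemmas, from which the theorem is derived in Section 4. The last two sections are supplements. Section 5 gives a computable choice of $\rho_k$, and Section 6 shows that the lower bound on $\rho_k$ cannot be dropped.

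## 2. Assumptions and notation

Hilbert spaces are identified with their duals. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for all inner products and norms, and $\mathcal N$ and $\mathcal R$ for kernel and range. The polar cone of $K$ and the Lagrangian of (P) are

$$
K^\circ:=\{\mu\in Y:(\mu,y)\le0\text{ for all }y\in K\},\qquad \mathcal L(x,\lambda):=f(x)+(\lambda,G(x)).
$$

We fix a Karush–Kuhn–Tucker (KKT) pair $(x_*,\lambda_*)$ of (P).

**Assumption 2.1.**

- **(A1)** The spaces $X$ and $Y$ are real Hilbert spaces.
- **(A2)** $K$ is the closed convex cone generated by $y_1,\dots,y_m\in Y$. We put $S:=\operatorname{span}\{y_1,\dots,y_m\}$.
- **(A3)** Near $x_*$, the maps $f$ and $G$ have Lipschitz continuous second Fréchet derivatives.
- **(A4)** $G(x_*)=0$, and $B_*:=G'(x_*)$ has closed range.
- **(A5)** For some $\alpha>0$, the operator $Q_*:=\mathcal L''_{xx}(x_*,\lambda_*)$ satisfies $(Q_*d,d)\ge\alpha\|d\|^2$ whenever $B_*d\in S$.

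These are the assumptions of [9], except that $B_*$ is required there to be Fredholm, which implies that its range is closed. The normalization $G(x_*)=0$, also made in [9], is justified in Remark 1.

The set of multipliers

$$
\Lambda:=\{\ell\in K^\circ:\mathcal L'_x(x_*,\ell)=0\}=K^\circ\cap\big(\lambda_*+\mathcal N(B_*^*)\big)
$$

is nonempty, closed and convex. Hence every $\lambda\in Y$ has a unique nearest point $\widehat\lambda\in\Lambda$, and $\lambda\mapsto\widehat\lambda$ is nonexpansive. We set

$$
\mathcal B_\delta:=\{(x,\lambda)\in X\times Y:\|x-x_*\|+\|\lambda-\lambda_*\|\le\delta\}.
$$

The letter $c$ stands for positive constants that may change from line to line. They depend only on the problem, on $(x_*,\lambda_*)$ and, in Section 4, on $\sigma_0$. We will use twice that $u^2\le c(ut+t^2)$ with $u,t\ge0$ implies $u\le(c+1)t$.

Finally, we recall Hoffman's bound. Let $\varphi_1,\dots,\varphi_m$ be continuous affine functions on a Hilbert space $H$ such that $P:=\{u:\varphi_i(u)\le0\text{ for all }i\}$ is nonempty. Then there is $\kappa>0$ with

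$$
\operatorname{dist}(u,P)\le \kappa\sum_{i=1}^m\max\{0,\varphi_i(u)\}\quad\text{for all }u\in H. \tag{1}
$$

For $\dim H<\infty$, this is the result of [10]. The general case follows because neither side changes when $u$ is projected orthogonally onto the span of the gradients of the $\varphi_i$.

## 3. The stabilized SQP subproblem

We study a single step and omit the iteration index. Given the current iterate $(x,\lambda)\in X\times Y$ and $\rho>0$, we write

$$
Q:=\mathcal L''_{xx}(x,\lambda),\qquad B:=G'(x).
$$

The method solves

$$
\min_{p\in X}\ \max_{\mu\in K^\circ}\ L(p,\mu), \tag{2}
$$

where

$$
L(p,\mu):=(f'(x),p)+\tfrac12(Qp,p)+(\mu,G(x)+Bp)-\tfrac\rho2\|\mu-\lambda\|^2,
$$

and moves to $(x_+,\lambda_+)=(x+p,\mu)$. The optimality system of (2) is

$$
\mathcal L'_x(x,\lambda_+)+Q(x_+-x)=0, \tag{3}
$$

$$
y:=G(x)+B(x_+-x)-\rho(\lambda_+-\lambda)\in K,\qquad \lambda_+\in K^\circ,\qquad(\lambda_+,y)=0. \tag{4}
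$$

This is the inclusion [9, (6)] by which the iterates are defined there. We first turn the assumptions into two inequalities that survive small perturbations of $Q_*$ and $B_*$.

**Lemma 3.1.** *Assume (A1)–(A5). There are $\delta_0,a,M>0$ such that, for all $(x,\lambda)\in\mathcal B_{\delta_0}$,*

$$
a\|d\|^2\le(Qd,d)+M\|y-Bd\|^2\quad\text{for all }d\in X,\ y\in S, \tag{5}
$$

$$
\|\mu-\widehat\mu\|\le M\|B^*(\mu-\widehat\mu)\|\quad\text{for all }\mu\in K^\circ. \tag{6}
$$

**Proof.** The map $(d,y)\mapsto y-B_*d$ on $X\times S$ has the range $\mathcal R(B_*)+S$, which is closed since $\dim S<\infty$. By the open mapping theorem, for each $(d,y)$ there is $(v,y')\in X\times S$ with the same image and $\|v\|\le c\|y-B_*d\|$. Then $B_*(d-v)=y-y'\in S$. Applying (A5) to $d-v$ and expanding gives

$$
\alpha\|d\|^2\le(Q_*d,d)+c\big(\|d\|\|v\|+\|v\|^2\big).
$$

By Young's inequality, there is $c_1>0$ with

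$$
\begin{aligned}
\tfrac\alpha2\|d\|^2&\le(Q_*d,d)+c_1\|y-B_*d\|^2\\
&\le(Qd,d)+2c_1\|y-Bd\|^2+\big(\|Q-Q_*\|+2c_1\|B-B_*\|^2\big)\|d\|^2.
\end{aligned}
$$

For small $\delta_0$, this yields (5) with $a=\alpha/4$ and any $M\ge2c_1$.

Now let $\mu\in K^\circ$, and let $\mu_0$ be its projection onto the affine space $A:=\lambda_*+\mathcal N(B_*^*)$. Since $(\mu_0,y_i)\le(\mu_0-\mu,y_i)$, the bound (1), applied in $A$, gives $\operatorname{dist}(\mu_0,\Lambda)\le c\|\mu-\mu_0\|$. By (A4), $B_*^*$ is bounded below on $\mathcal N(B_*^*)^\perp$, which contains $\mu-\mu_0$. Thus there is $c_2>0$ with

$$
\|\mu-\widehat\mu\|\le c\|\mu-\mu_0\|\le c_2\|B_*^*(\mu-\mu_0)\|=c_2\|B_*^*(\mu-\widehat\mu)\|.
$$

If $\delta_0$ is so small that $c_2\|B-B_*\|\le\frac12$, then (6) follows for any $M\ge2c_2$. ∎

We fix $\delta_0$, $a$ and $M$ from now on, with $\delta_0$ so small that (A3) holds for $\|x-x_*\|\le\delta_0$. In particular, $Q$ and $B$ are uniformly bounded on $\mathcal B_{\delta_0}$.

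**Lemma 3.2.** *Let $(x,\lambda)\in\mathcal B_{\delta_0}$ and $0<\rho\le1/(2M)$. Then (3)–(4) has exactly one solution $(x_+,\lambda_+)$. The step $x_+-x$ is the unique global minimizer in (2), and $\lambda_+$ is the unique maximizer belonging to it.*

**Proof.** With $v(p):=G(x)+Bp+\rho\lambda$, define

$$
J(p,y):=(f'(x),p)+\tfrac12(Qp,p)+\tfrac1{2\rho}\|v(p)-y\|^2-\tfrac\rho2\|\lambda\|^2.
$$

By (5), the quadratic part of $J$ is at least $\frac a2\|p\|^2+\frac M2\|y-Bp\|^2$ on $X\times S$, so $J$ is strongly convex there. Hence $J$ has a unique minimizer on $X\times K$, and this is the only point satisfying the first-order conditions. In terms of $\mu:=(v(p)-y)/\rho$, these read

$$
f'(x)+Qp+B^*\mu=0,\qquad y\in K,\qquad \mu\in K^\circ,\qquad(\mu,y)=0,
$$

which is (3)–(4) for $(x_+,\lambda_+)=(x+p,\mu)$.

For arbitrary $p\in X$, $y\in K$ and $\mu\in K^\circ$, we have

$$
J(p,y)-L(p,\mu)=\tfrac1{2\rho}\|v(p)-y-\rho\mu\|^2-(\mu,y)\ge0.
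$$

If $y$ is the projection of $v(p)$ onto $K$, then $v(p)-y$ lies in $K^\circ$ and is orthogonal to $y$. So equality holds for $\mu=(v(p)-y)/\rho$, and for no other $\mu\in K^\circ$. Therefore $\max_{\mu\in K^\circ}L(p,\mu)=\min_{y\in K}J(p,y)$, with this $\mu$ as the only maximizer. The remaining claims follow. ∎

The next lemma takes the place of the stability theory in [2, 9]. What matters is that the multiplier $\ell$ is free.

**Lemma 3.3.** *Let $(x,\lambda)\in\mathcal B_{\delta_0}$. Let $d\in X$ and $\ell\in\Lambda$, let $y\in K$ and $\mu\in K^\circ$ satisfy $(\mu,y)=0$, and put*

$$
r:=Qd+B^*(\mu-\ell),\qquad w:=y-Bd.
$$

*Then*

$$
a\|d\|^2\le(r,d)+(\mu-\ell,w)+M\|w\|^2. \tag{7}
$$

*If $\ell=\widehat\mu$, then also*

$$
\|d\|+\|\mu-\widehat\mu\|\le c\big(\|r\|+\|w\|\big). \tag{8}
$$

**Proof.** Testing $r$ with $d$, and using $Bd=y-w$ and $(\mu,y)=0$, we find

$$
(Qd,d)=(r,d)+(\mu-\ell,w)+(\ell,y).
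$$

Since $(\ell,y)\le0$, inserting this into (5) gives (7).

Let $\ell=\widehat\mu$ and $t:=\|r\|+\|w\|$. By (6),

$$
\|\mu-\widehat\mu\|\le M\|r-Qd\|\le c(t+\|d\|).
$$

Hence (7) yields $\|d\|^2\le c(t\|d\|+t^2)$. Thus $\|d\|\le ct$, and (8) follows. ∎

## 4. Local convergence

In the following, $(x_{k+1},\lambda_{k+1})$ denotes the solution of (3)–(4) for $(x,\lambda,\rho)=(x_k,\lambda_k,\rho_k)$.

**Theorem 4.1.** *Assume (A1)–(A5). For every $\sigma_0>0$, there are $\sigma_1,\delta,\overline\beta,r_0>0$ with the following properties.*

- **(T1)** *$\sigma_0\delta\le\sigma_1$.*
- **(T2)** *Let $(x_0,\lambda_0)\in\mathcal B_{r_0}$, and in each step choose any $\rho_k>0$ with*

  $$
  \sigma_0\|x_k-x_*\|\le\rho_k\le\sigma_1. \tag{9}
  $$

  *Then the iterates exist, are unique and remain in $\mathcal B_\delta$. Moreover, $x_{k+1}-x_k$ is the unique global minimizer in (2), and $\lambda_{k+1}$ is the unique maximizer belonging to it.*
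- **(T3)** *For all $k\ge0$, these iterates satisfy*

  $$
  \|x_{k+1}-x_*\|+\|\lambda_{k+1}-\widehat\lambda_{k+1}\|\le\overline\beta\Big(\|x_k-x_*\|^2+\rho_k\|\lambda_k-\widehat\lambda_k\|\Big). \tag{10}
  $$

This contains [9, Theorem 4.1]. In that theorem, $B_*$ is Fredholm, $\sigma_0$ has to be large, the minimizer is only asserted to be local, and the bracket in (10) has the additional term $\|\lambda_k-\widehat\lambda_k\|^2$.

**Proof.** In Parts 1–3, we consider one step from a point $(x,\lambda)\in\mathcal B_{\delta_0}$. We abbreviate

$$
e:=\|x-x_*\|,\qquad h:=\|\lambda-\widehat\lambda\|,\qquad E:=e^2+\rho h,
$$

and assume that $\rho>0$ and $\sigma_0e\le\rho\le1/(2M)$. Let $(x_+,\lambda_+)$ be given by Lemma 3.2, and let $e_+$ and $h_+$ be its errors.

### Part 1: The residuals

For $\ell\in\Lambda$, define

$$
g:=G(x)+B(x_*-x),\qquad r(\ell):=Q(x-x_*)-\mathcal L'_x(x,\ell).
$$

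Since $\mathcal L'_x(x_*,\ell)=0$, we can write

$$
r(\ell)=\big[\mathcal L'_x(x_*,\lambda)-\mathcal L'_x(x,\lambda)-Q(x_*-x)\big]+(B-B_*)^*(\lambda-\ell).
$$

Taylor's theorem and $G(x_*)=0$ therefore give

$$
\|g\|\le ce^2,\qquad\|r(\ell)\|\le c\big(e^2+e\|\lambda-\ell\|\big). \tag{11}
$$

We apply Lemma 3.3 with $d=x_+-x_*$, $\mu=\lambda_+$ and $y$ from (4). By (3) and (4), the residuals in that lemma are

$$
r=r(\ell),\qquad w=g-\rho(\lambda_+-\lambda). \tag{12}
$$

### Part 2: The choice $\ell=\widehat\lambda$ bounds the dual step

By (12), we have $\rho(\lambda_+-\widehat\lambda)=s-w$ with $s:=g+\rho(\lambda-\widehat\lambda)$. By (11) and $e\le\rho/\sigma_0$, both $\|s\|$ and $\|r(\widehat\lambda)\|$ are at most $cE$. Multiplying (7) by $\rho$ and rearranging, we obtain

$$
\begin{aligned}
(1-\rho M)\|w\|^2&\le(s,w)+\rho\big[(r(\widehat\lambda),d)-a\|d\|^2\big]\\
&\le\|s\|\|w\|+\tfrac{\rho}{4a}\|r(\widehat\lambda)\|^2\le c\big(E\|w\|+E^2\big).
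\end{aligned}
$$

As $\rho M\le\frac12$, it follows that

$$
\|w\|\le cE\qquad\text{and}\qquad\rho\|\lambda_+-\lambda\|=\|g-w\|\le cE. \tag{13}
$$

### Part 3: The choice $\ell=\widehat\lambda_+$ bounds the new error

The projection onto $\Lambda$ is nonexpansive, so $\|\lambda-\widehat\lambda_+\|\le h+\|\lambda_+-\lambda\|$. Together with (11), (13) and $e\le\rho/\sigma_0$, this shows $\|r(\widehat\lambda_+)\|\le cE$. Now (8) and (13) give $e_++h_+\le cE$.

Since $E/\rho\le e/\sigma_0+h$, we have thus proved

$$
e_++h_+\le\overline\beta(e^2+\rho h),\qquad\|\lambda_+-\lambda\|\le\overline\beta(e+h) \tag{14}
$$

with a constant $\overline\beta\ge1$ that is independent of $x$, $\lambda$ and $\rho$.

### Part 4: Containment of the iterates

Choose

$$
\sigma_1:=\min\Big\{\frac1{2M},\frac1{2\overline\beta}\Big\},\qquad 0<\delta\le\min\Big\{\delta_0,\frac1{2\overline\beta},\frac{\sigma_1}{\sigma_0}\Big\},\qquad r_0:=\frac{\delta}{1+2\overline\beta}.
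$$

Then (T1) holds, so (9) can be satisfied at every point of $\mathcal B_\delta$. For such a step, (14) gives $e_++h_+\le\frac12(e+h)$. Consequently, the function

$$
V(x,\lambda):=\|\lambda-\lambda_*\|+2\overline\beta(e+h)
$$

does not increase:

$$
V(x_+,\lambda_+)\le\|\lambda-\lambda_*\|+\|\lambda_+-\lambda\|+\overline\beta(e+h)\le V(x,\lambda).
$$

Because $h\le\|\lambda-\lambda_*\|$ and $\overline\beta\ge1$, we have $\mathcal B_{r_0}\subseteq\{V\le\delta\}\subseteq\mathcal B_\delta$. By induction, all iterates lie in $\{V\le\delta\}$. Lemma 3.2 now gives (T2), and (14) gives (T3). ∎

Note that $\delta$ may be decreased without changing $\sigma_1$ or $\overline\beta$.

**Remark 1.** The theorem remains true if $y_*:=G(x_*)\in K$ is not zero. In that case, the definition of $\Lambda$ includes the condition $(\ell,y_*)=0$.

To see this, apply the theorem to $G-y_*$ and $\widetilde K:=K+\mathbb Ry_*$. This leaves $Q$, $B$, $S$ and $\Lambda$ unchanged, and $\widetilde K^\circ=K^\circ\cap\{y_*\}^\perp$. The polyhedron $K-y_*\subseteq S$ agrees with its tangent cone $\widetilde K$ near $0$. By (13) and (14), the slack $\widetilde y=Bd+w$ of the modified system has norm at most $cE$, so $\widetilde y+y_*\in K$ if $\delta$ is small. Hence the modified iterate also solves the original system (3)–(4). Lemma 3.2, whose proof uses only (5), applies to the original system and completes the argument.

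## 5. Error estimates

Condition (9) involves the unknown point $x_*$. As in [14] and [9, Section 5], the error can be replaced by the computable quantity

$$
R(x,\lambda):=\|\mathcal L'_x(x,\lambda)\|+\|G(x)\|.
$$

This also follows from Lemma 3.3. We keep the notation of Section 4.

**Proposition 5.1.** *Assume (A1)–(A5). There is $\gamma>0$ such that*

$$
\gamma^{-1}(e+h)\le R(x,\lambda)\le\gamma(e+h)
$$

*for all $(x,\lambda)\in X\times K^\circ$ sufficiently close to $(x_*,\lambda_*)$.*

**Proof.** The upper bound follows from (A3), since $R(x_*,\widehat\lambda)=0$. For the lower bound, use Lemma 3.3 with $d=x-x_*$, $y=0$, $\mu=\lambda$ and $\ell=\widehat\lambda$. The residuals are $r=r(\widehat\lambda)+\mathcal L'_x(x,\lambda)$ and $w=g-G(x)$. Thus (8) and (11) give

$$
e+h\le cR(x,\lambda)+ce(e+h).
$$

For small $e$, the last term can be absorbed on the left. ∎

Let $\lambda_0\in K^\circ$ and $\rho_k=\theta R(x_k,\lambda_k)$ for any fixed $\theta>0$. If $\rho_k=0$, a KKT pair has been found. Otherwise, (9) holds with $\sigma_0=\theta/\gamma$, provided $\delta$ is small, and (10) becomes

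$$
e_++h_+\le\overline\beta(1+\theta\gamma)(e+h)^2.
$$

So the total error converges to zero quadratically for all starting points close to $(x_*,\lambda_*)$.

## 6. A simple example

Theorem 4.1 admits every $\sigma_0>0$. A standard degenerate problem shows that it fails for $\sigma_0=0$. Let

$$
X=Y=\mathbb R,\qquad K=\{0\},\qquad f(x)=G(x)=\tfrac12x^2.
$$

Then (A1)–(A5) hold at $(x_*,\lambda_*)=(0,0)$, and $\Lambda=\mathbb R$. From a point $(x,0)$ with $x\ne0$, the system (3)–(4) gives

$$
\lambda_+=-\frac{x^2}{2(x^2+\rho)},\qquad x_+=\frac{x^3}{2(x^2+\rho)}.
$$

Here (10) reads $|x_+|\le\overline\beta x^2$, that is, $|x|\le2\overline\beta(x^2+\rho)$. For $|x|\le1/(4\overline\beta)$, this forces $\rho\ge|x|/(4\overline\beta)$. A lower bound of the form (9) is therefore necessary for (10).

## References

[1] Wright SJ. Superlinear convergence of a stabilized SQP method to a degenerate solution. Comput Optim Appl. 1998;11:253–275.

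[2] Hager WW. Stabilized sequential quadratic programming. Comput Optim Appl. 1999;12:253–273.

[3] Fernández D, Solodov M. Stabilized sequential quadratic programming for optimization and a stabilized Newton-type method for variational problems. Math Program. 2010;125:47–73.

[4] Fischer A. Local behavior of an iterative framework for generalized equations with nonisolated solutions. Math Program. 2002;94:91–124.

[5] Izmailov AF, Solodov MV. Stabilized SQP revisited. Math Program. 2012;133:93–120.

[6] Hang NTV, Sarabi E. Stabilized SQP method for convex piecewise linear-quadratic composite optimization problems. 2026. arXiv:2610.13741.

[7] Wu Y, Wang Y, Hu Y. On primal superlinear convergence of stabilized sequential quadratic programming. 2026. arXiv:2611.36313.

[8] Yamakawa Y. Local convergence analysis of stabilized sequential quadratic programming methods for optimization problems in Banach spaces. SIAM J Control Optim. 2026;64. arXiv:2503.11998.

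[9] Uihlein A, Wollner W. Stabilized SQP methods in Hilbert spaces. Numer Funct Anal Optim. 2024. doi:10.1080/01630563.2024.2384861. Numbering as in arXiv:2312.14801.

[10] Hoffman AJ. On approximate solutions of systems of linear inequalities. J Res Nat Bur Standards. 1952;49:263–265.

[11] Debreu G. Definite and semidefinite quadratic forms. Econometrica. 1952;20:295–300.

[12] Rockafellar RT. A dual approach to solving nonlinear programming problems by unconstrained optimization. Math Program. 1973;5:354–373.

[13] Yamashita N, Fukushima M. On the rate of convergence of the Levenberg–Marquardt method. Computing Suppl. 2001;15:239–249.

[14] Hager WW, Gowda MS. Stability in the presence of degeneracy and error estimation. Math Program. 1999;85:181–192.
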